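\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\Res}{Res}
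\newcommand{\Z}{\mathbb{Z}}

\title{Discrete total variation under the multinomial:\\
the complete expansion of the expectation\\ on the closed simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;\mathbf p)$ on $n$ ordered bins, and let
$d_{\mathbf p}=\sum_{j<n}|X_{j+1}-X_j-N(p_{j+1}-p_j)|$ be the matched discrete total variation.
Bani\'c and Elezovi\'c obtained three terms of the expansion of $\E(d_{\mathbf p})$ for fixed
$n\ge3$ and $\mathbf p$ away from the boundary of the simplex. We give the expansion to all
orders, with an explicit remainder, for every $n\ge2$, every $N$ and every $\mathbf p$. On an edge
of variance $\sigma^2$, the error after $M$ terms is at most $46\,M!\,(\pi\sigma^2/2)^{-M}$ times
the leading term, and the constant $\pi/2$ is best possible. A suitable truncation leaves an error
of at most $340\,\sigma^2e^{-\pi\sigma^2/2}$. When $4p_jp_{j+1}>(1-p_j-p_{j+1})^2$ the expansion
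contains a second series, which records parity and joins the general case to the two-bin case. The
main series always diverges, but Borel summation recovers the expectation exactly at every $N$.
The proof rests on a two-mass version of De~Moivre's identity and on a sharp disc of analyticity
for the inverse of the cumulant generating function. A convergent Poisson--Charlier expansion
covers edges of small variance. Together the two expansions give a relative error smaller than any
prescribed power of $1/N$, uniformly in $n$ and $\mathbf p$.
\end{abstract}

\medskip\noindent{\sloppy\textbf{Keywords:} discrete total variation; multinomial distribution;
mean absolute deviation; uniform asymptotic expansion; steepest descent; Borel summation;
Bernoulli polynomials; Poisson--Charlier expansion.\par}

% =====================================================================
\section{Introduction}

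Bani\'c and Elezovi\'c computed the expectation of the discrete total variation of a multinomial
histogram, first under the uniform null~\cite{p1} and then under a general one~\cite{p3}. For
$X\sim\Mult(N;\mathbf p)$ on $n$ ordered bins, the null form of their statistic is the
\emph{matched statistic}
\[
	d_{\mathbf p}=\sum_{j=1}^{n-1}|\tilde D_j|,\qquad
	\tilde D_j=X_{j+1}-X_j-N(p_{j+1}-p_j).
\]
Write $\sigma_j^2=Ns_j^2$ for the variance of $\tilde D_j$. Their main
theorem~\cite[Theorem~4.3]{p3} states that, for fixed $n\ge3$ and $\min_jp_j\ge p_{\min}>0$,
\begin{equation}\label{eq:old}
	\E(d_{\mathbf p})=\sqrt{\frac2\pi}\sum_{j}\sigma_j
	\Bigl[1+\frac{c_j(N)}N+\frac{c^{(2)}_j(N)}{N^2}\Bigr]+O(N^{-5/2}).
\end{equation}
The coefficients are explicit periodic functions of $N(p_{j+1}-p_j)$, and the implied constant
depends on $n$ and $p_{\min}$.

These hypotheses leave out histograms whose number of bins grows with the sample, laws with small
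tail probabilities, and laws concentrated near two adjacent bins. In the last situation
\eqref{eq:old} fails at its first correction, even though the variance of the edge is of order
$N$. The present paper removes all the hypotheses and carries the expansion to every order.

Our main result, Theorem~\ref{thm:main}, gives explicit coefficients $A_{k,j}$, $A^*_{k,j}$ and
weights $\chi_j\in[-1,1]$ such that, for all $n\ge2$, $N\ge1$, $\mathbf p$ and $M_j\ge1$,
\[
	\Bigl|\E(d_{\mathbf p})-\sqrt{\frac2\pi}\sum_j\sigma_j
	\sum_{k<M_j}\frac{A_{k,j}+\chi_jA^*_{k,j}}{\sigma_j^{2k}}\Bigr|
	\le37\sum_j\sigma_j\,M_j!\,\Bigl(\frac2{\pi\sigma_j^2}\Bigr)^{M_j}.
\]
The choice $M_j=\lfloor\pi\sigma_j^2/2\rfloor$ makes the error at most
$340\sum_j\sigma_j^2e^{-\pi\sigma_j^2/2}$. The first three unstarred terms are those of
\eqref{eq:old}. The starred series is a parity correction, and it occurs on at most two edges.
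Behind the inequality is an exact representation of each edge by the Borel sums of the two series
(Lemma~\ref{lem:edge}). The main series diverges for every edge law, and the factor $2/\pi$ in the
remainder cannot be decreased (Proposition~\ref{prop:sharp}). A second, convergent expansion
handles edges of bounded variance. With it, the relative accuracy $N^{-3}$ of \eqref{eq:old}, or
any higher power, is reached with a constant independent of $n$ and $\mathbf p$
(Corollary~\ref{cor:uniform}).

The closest earlier results concern special edge laws. The complete expansion under the uniform
null, for fixed $n$, is \cite[Theorem~5.5]{p1}. The case $n=2$ is a binomial mean absolute
deviation, expanded completely by Elezovi\'c~\cite{mad}; other classical laws are treated
in~\cite{family}, and both papers give enveloping bounds at integer means. The regime of fixed $N$
and small cell probabilities is the subject of~\cite{sparse}. For one fixed interior law, the
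existence of an expansion to all orders follows from lattice Edgeworth
theory~\cite[\S\S22--23]{br}, and we do not claim it. What is new is the validity on the whole
simplex with absolute constants, the parity series, the sharp factorial remainder and the exact
summation. We use the method of steepest descents, whose exact remainders and error bounds were
developed by Berry and Howls~\cite{bh} and Boyd~\cite{boyd}. The additional work here is to control
the saddle geometry for all edge laws at once.

After the preliminaries of \S\ref{sec:basics}, \S\ref{sec:exact} reduces an edge to two point
masses and then to a contour integral. The expansion is stated in \S\ref{sec:asymp}, where the main
theorem is deduced from its per-edge form and checked against known cases. The per-edge form and
its optimality are proved in \S\ref{sec:proof}, and sparse edges are treated in \S\ref{sec:sparse}.
Throughout, the sampling law equals the reference law. Apart from $\pi/2$, the numerical constants
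have not been optimized.

% =====================================================================
\section{Edge variables: basics}
\label{sec:basics}

By linearity it is enough to study one edge. This section fixes the notation for it; the edge
index is restored only in sums over $j$.

\subsection{The increment of one edge}

Put
\begin{gather*}
	a=p_j,\quad b=p_{j+1},\quad \tau=a+b,\quad w=1-\tau,\quad \mu=b-a,\\
	s^2=\tau-\mu^2=4ab+\tau w,\quad \sigma^2=Ns^2,\quad
	m=\lfloor N\mu\rfloor,\quad h=N\mu-m.
\end{gather*}
One trial changes $X_{j+1}-X_j$ by an amount $\xi$ equal to $-1,0,1$ with probabilities $a,w,b$.
This increment has mean $\mu$ and variance $s^2$. Thus $\tilde D=S_N-N\mu$, where $S_N$ is a sum of
$N$ independent copies of $\xi$.

If $s=0$, then $\tilde D=0$. \emph{Such edges are omitted from all sums, and we assume $s>0$.}
Then $|\mu|<1$ and
\begin{equation}\label{eq:s-bounds}
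	s^2\le\tau\le1,\qquad s^2\le1-\mu^2\le2(1-|\mu|).
\end{equation}
The numbers $\alpha=a(1+\mu)$ and $\beta=b(1-\mu)$ are nonnegative, with $\alpha+\beta=s^2$ and
$\beta-\alpha=\mu w$. We shall work with the two functions
\[
	v(t)=\E e^{t(\xi-\mu)}=e^{-\mu t}(ae^{-t}+w+be^t),\qquad
	g(t)=\frac{e^{ht}}{e^t-1}=\sum_{r\ge0}B_r(h)\frac{t^{r-1}}{r!},
\]
where the $B_r$ are the Bernoulli polynomials and the series is the Laurent expansion at $0$.
Differentiation gives
\begin{equation}\label{eq:v-prime}
	v'(t)=e^{-(1+\mu)t}(e^t-1)(\beta e^t+\alpha).
\end{equation}

\subsection{Heavy edges and the second critical point}

\begin{definition}[Heavy edge]
An edge is \emph{heavy} if $4ab>w^2$, or equivalently $s^2>w$.
\end{definition}

A heavy edge has $a,b>0$ and $\tau>\frac12$. Two heavy edges therefore share a bin, and there are
at most two of them. On a heavy edge put
\[
	\rho=\frac\alpha\beta,\qquad t_*=\log\rho+i\pi,\qquad
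	\gamma=\sqrt{\frac{s^2-w}{1-\mu^2}},\qquad \eta=\gamma^2\rho^{-\mu}.
\]
By \eqref{eq:v-prime}, $t_*$ is a critical point of $v$. From $a/\rho=\beta/(1+\mu)$ and
$b\rho=\alpha/(1-\mu)$ we get $a/\rho-w+b\rho=\gamma^2$. The functions
\[
	v_*(t)=\gamma^{-2}e^{-\mu t}\bigl(a\rho^{-1}e^{-t}-w+b\rho e^t\bigr),\qquad
	g_*(t)=-\frac{\rho^he^{ht}}{1+\rho e^t}
\]
describe $v$ and $g$ as seen from $t_*$:
\begin{equation}\label{eq:shift}
	v(t_*+t)=-e^{-i\pi\mu}\eta\,v_*(t),\qquad g(t_*+t)=e^{i\pi h}g_*(t).
\end{equation}
Moreover
\begin{equation}\label{eq:vstar-prime}
	v_*(0)=1,\qquad v_*'(t)=\gamma^{-2}e^{-(1+\mu)t}(e^t-1)(\alpha e^t+\beta).
\end{equation}
Hence $v_*\ge1$ on the real line and $v_*''(0)=s^2/\gamma^2$. Taking $t=-\log\rho$ in
\eqref{eq:shift} gives
\begin{equation}\label{eq:eta}
	0<\eta=\frac{1-2w}{v_*(-\log\rho)}\le1-2w.
\end{equation}
The \emph{parity weight} of a heavy edge is
\[
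	\chi=(-1)^{N+m}\eta^N.
\]
On every other edge we put $\chi=0$ and omit all starred quantities.

% =====================================================================
\section{Exact computation of the per-edge expectation}
\label{sec:exact}

De~Moivre's identity expresses the binomial mean absolute deviation through one point mass; its
history is told in~\cite{dz}. The lack of such a collapse for the three-point increment is noted
in~\cite[Remark~4.2]{p3}. Two masses, however, are enough. The argument is the discrete zero-bias
construction of Goldstein and Xia~\cite{gx}, applied to an indicator. Under the uniform null a
two-term closed form appears in~\cite[Theorem~4.1]{p1}.

\begin{proposition}[Two-mass identity]\label{prop:collapse}
For every $N\ge1$,
\begin{equation}\label{eq:collapse}
	\E|\tilde D|=2N\bigl[\beta\Pr(S_{N-1}=m)+\alpha\Pr(S_{N-1}=m+1)\bigr].
\end{equation}
Moreover
\begin{equation}\label{eq:size}
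	\frac{\sigma^2}{\sqrt{4+3\sigma^2}}\le\E|\tilde D|\le2\sigma^2.
\end{equation}
\end{proposition}

\begin{proof}
Since $\tilde D$ is centered and the increments are exchangeable,
\[
	\E|\tilde D|=2\E[\tilde D;\,S_N>m]=2N\E[\xi-\mu;\,S_{N-1}+\xi>m],
\]
with $\xi$ independent of $S_{N-1}$. Condition on $S_{N-1}$. Unless it equals $m$ or $m+1$, the
event does not depend on $\xi$, and the conditional expectation is zero. In the two remaining
cases it is $\E[\xi-\mu;\xi=1]=\beta$ and $\E[\xi-\mu;\xi\ge0]=\alpha$. This proves
\eqref{eq:collapse} and the upper bound. As $|\xi-\mu|\le2$, we have
$\E\tilde D^4\le4\sigma^2+3\sigma^4$. The lower bound follows from H\"older's inequality
$\sigma^6\le(\E|\tilde D|)^2\,\E\tilde D^4$.
\end{proof}

\begin{corollary}[Contour form]\label{cor:contour}
The function $g\cdot(v^N)'$ is entire. If $W$ is its primitive with $W(0)=0$, then
\[
	\E|\tilde D|=\frac2\pi\im W(t)\qquad\text{for every $t$ with $\im t=\pi$.}
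\]
\end{corollary}

\begin{proof}
With $z=e^t$, equation \eqref{eq:v-prime} and $N\mu=m+h$ give
\[
	g(t)\,(v^N)'(t)=N(az^{-1}+w+bz)^{N-1}(\beta z^{-m}+\alpha z^{-m-1}).
\]
This is a real Laurent polynomial in $z$. By \eqref{eq:collapse} its constant term is
$\frac12\E|\tilde D|$. Hence $W(t)-\frac t2\E|\tilde D|$ is a real Laurent polynomial in $e^t$, and
it is real when $\im t=\pi$.
\end{proof}

% =====================================================================
\section{Complete expansion for the matched statistic $d_{\mathbf p}$}
\label{sec:asymp}

We first define the coefficients. The functions
\[
	Q(t)=\frac{2\log v(t)}{s^2t^2},\qquad Q_*(t)=\frac{2\log v_*(t)}{s^2t^2}
\]
are holomorphic near $0$, with $Q(0)=1$ and $Q_*(0)=\gamma^{-2}$; their powers are taken positive
at $0$. Put $A_0=1$, $A_0^*=0$ and, for $k\ge1$,
\begin{equation}\label{eq:coeff}
\begin{aligned}
	A_k&=(-1)^k(2k-3)!!\;[t^{2k-2}]\;g'(t)\,Q(t)^{1/2-k},\\
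	A_k^*&=(-1)^k(2k-3)!!\;[t^{2k-2}]\;g_*'(t)\,Q_*(t)^{1/2-k}.
\end{aligned}
\end{equation}
Here $(-1)!!=1$, and $[t^r]$ extracts a Laurent coefficient at $0$. The coefficients depend on $N$
only through the phase $h$. In terms of Bernoulli polynomials,
\[
	A_k=(-1)^k(2k-3)!!\sum_{r=0}^{2k}\frac{r-1}{r!}\,B_r(h)\,[t^{2k-r}]\,Q(t)^{1/2-k}.
\]
Let $\bar\kappa_r$ be the $r$-th cumulant of $\xi$ divided by $s^2$, so that
$Q(t)=1+\sum_{r\ge3}2\bar\kappa_rt^{r-2}/r!$. The first coefficients are
\begin{align*}
	A_1&=\frac{\bar\kappa_3^2-\bar\kappa_4}{24}-\frac{B_2(h)}2,\qquad
	A_1^*=\frac{\gamma\rho^h}{1+\rho}\Bigl(h-\frac\rho{1+\rho}\Bigr),\\
	A_2&=\frac{24\bar\kappa_6-120\bar\kappa_3\bar\kappa_5-75\bar\kappa_4^2
	+350\bar\kappa_3^2\bar\kappa_4-175\bar\kappa_3^4}{5760}\\
	&\qquad+\frac{5\bar\kappa_3^2-3\bar\kappa_4}{48}B_2(h)
	-\frac{\bar\kappa_3}6B_3(h)+\frac{B_4(h)}8 .
\end{align*}
Comparison with \cite[Lemma~4.1]{p3} shows that $A_1=s^2c_j(N)$ and $A_2=s^4c_j^{(2)}(N)$.

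\begin{lemma}[Per-edge expansion and its sum]\label{lem:edge}
Define $Y>0$ by $e^{-s^2Y^2/2}=1-2\tau$ if $a=b<\frac14$, and put $Y=\infty$ otherwise.
\begin{enumerate}
\item The series $\Phi(y)=\sum_{k\ge0}A_ky^{2k}/(2k-1)!!$ converges for $|y|<\sqrt\pi$ and
continues analytically along $[0,Y)$. On a heavy edge the same holds for the series $\Phi_*$ formed
with the $A_k^*$.
\item For every $N\ge1$,
\begin{equation}\label{eq:exact}
	\E|\tilde D|=\sqrt{\frac2\pi}\,\sigma\,(\mathcal A+\chi\mathcal A^*),\qquad
	\mathcal A=\sqrt{\frac2\pi}\,\sigma\int_0^Ye^{-\sigma^2y^2/2}\,\Phi(y)\,dy,
\end{equation}
where $\mathcal A^*$ is the same integral with $\Phi_*$ in place of $\Phi$.
\item For every $N\ge1$ and $M\ge1$,
\begin{equation}\label{eq:edge-rem}
	\Bigl|\mathcal A-\sum_{k=0}^{M-1}\frac{A_k}{\sigma^{2k}}\Bigr|
	\le23\,M!\,\Bigl(\frac2{\pi\sigma^2}\Bigr)^M,
\end{equation}
and the same bound holds for $\mathcal A^*$ and the $A_k^*$.
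\end{enumerate}
\end{lemma}

The lemma is proved in \S\ref{sec:proof}.

\begin{remark}[Borel summation]
Freeze the phase $h$ and regard $\sigma^2$ as the large variable. The Borel transform of
$\sum_kA_k\sigma^{-2k-1}$ is
\[
	\sum_{k\ge0}\frac{A_k\,u^{k-1/2}}{\Gamma(k+\frac12)}=\frac{\Phi(\sqrt{2u})}{\sqrt{\pi u}}.
\]
So for $Y=\infty$ the integrals $\mathcal A$ and $\mathcal A^*$ are the Borel sums of
$\sum A_k\sigma^{-2k}$ and $\sum A_k^*\sigma^{-2k}$. If $a=b<\frac14$, the transform has a branch
point on the positive axis (see \eqref{eq:symmetric}), and the Laplace integral stops there. On an
edge that is not heavy, the series begun in \eqref{eq:old} thus determines the exact expectation,
even at $N=1$.
\end{remark}

\begin{theorem}[Complete expansion of $\E(d_{\mathbf p})$]\label{thm:main}
Let $n\ge2$ and $N\ge1$, and let $\mathbf p$ be any probability vector. For integers $M_j\ge0$
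define $R$ by
\begin{equation}\label{eq:main}
	\E(d_{\mathbf p})=\sqrt{\frac2\pi}\sum_j\sigma_j\sum_{k=0}^{M_j-1}
	\frac{A_{k,j}+\chi_jA^*_{k,j}}{\sigma_j^{2k}}+R .
\end{equation}
If all $M_j\ge1$, then
\begin{equation}\label{eq:main-rem}
	|R|\le37\sum_j\sigma_j\,M_j!\,\Bigl(\frac2{\pi\sigma_j^2}\Bigr)^{M_j}.
\end{equation}
If $M_j=\lfloor\pi\sigma_j^2/2\rfloor$ for all $j$, then
\begin{equation}\label{eq:main-exp}
	|R|\le340\sum_j\sigma_j^2\,e^{-\pi\sigma_j^2/2}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:eta}, $|\chi_j|\le1$. Summing Lemma~\ref{lem:edge} over the edges gives
\eqref{eq:main-rem}, since $46\sqrt{2/\pi}<37$.

For \eqref{eq:main-exp}, fix an edge and put $x=\pi\sigma^2/2$ and $M=\lfloor x\rfloor$. If
$x\ge1$, the inequality $M!\le eM^{M+1/2}e^{-M}$ gives $M!\,x^{-M}\le e^2\sqrt x\,e^{-x}$. The
error on the edge is then at most $46e^2\sigma^2e^{-x}$, and $46e^2<340$. If $x<1$, the inner sum
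is empty, and by \eqref{eq:size} the error is at most $2\sigma^2\le2e\,\sigma^2e^{-x}$.
\end{proof}

Dropping the parity series gives an unconditional form of the three-term formula.

\begin{corollary}[The three-term formula]\label{cor:three}
For all $n\ge2$, $N\ge1$ and $\mathbf p$, the remainder in \eqref{eq:old} is at most
\[
	29\sum_j\sigma_j^{-5}+12\sum_{j\ \mathrm{heavy}}\sigma_j^{-1}e^{-2Nw_j}
\]
in absolute value.
\end{corollary}

\begin{proof}
Apply \eqref{eq:edge-rem} to $\mathcal A$ with $M=3$ and to $\mathcal A^*$ with $M=1$. Then use
$A_0^*=0$ and $|\chi|\le e^{-2Nw}$.
\end{proof}

If $n\ge3$ and $\min_jp_j\ge p_{\min}$, then $s_j\ge2p_{\min}$ and $w_j\ge p_{\min}$, so the
corollary contains \cite[Theorem~4.3]{p3}. The next proposition, proved in
\S\ref{ssec:sharp}, shows that the factorial and the rate in \eqref{eq:main-rem} are both
necessary.

\begin{proposition}[Divergence and optimality]\label{prop:sharp}
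\leavevmode
\begin{enumerate}
\item For every edge law and every value $h$ of the phase that occurs for it,
$\limsup_k(|A_k|/k!)^{1/k}>0$.
\item Suppose that $C,c>0$ satisfy
\[
	\Bigl|\frac{\E|\tilde D|}{\sqrt{2/\pi}\,\sigma}
	-\sum_{k=0}^{M-1}\frac{A_k+\chi A_k^*}{\sigma^{2k}}\Bigr|\le\frac{C\,M!}{(c\sigma^2)^M}
\]
for all $M,N\ge1$ and all edge laws with $a,b,w>0$. Then $c\le\pi/2$.
\end{enumerate}
\end{proposition}

\paragraph{The passage to two bins} Fix $\mu\in(-1,1)$ and let $N\to\infty$ with
$Nw\to\nu\in[0,\infty)$. Then $\gamma\to1$ and $\rho=1+O(w)$. By \eqref{eq:eta},
$\eta=1-2w+O(w^2)$, so $\eta^N\to e^{-2\nu}$. At $w=0$ one has
$\bar\kappa_3^2-\bar\kappa_4=2s^2$. Lemma~\ref{lem:edge} with $M=2$ therefore gives
\[
	\E|\tilde D|=\sqrt{\frac2\pi}\,\sigma\Bigl[1+\frac1{12N}
	-\frac{B_2(h)-(-1)^{N+m}e^{-2\nu}B_1(h)}{2\sigma^2}+o(N^{-1})\Bigr].
\]
Here the parity term has the same order as the first correction of \eqref{eq:old}, so it cannot
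be left out of Theorem~\ref{thm:main}. At $\nu=0$ the numerator is $4B_2(h/2)$ or
$4B_2((h+1)/2)$, according as $N+m$ is even or odd. This is the binomial correction
of~\cite{mad}, which~\cite[\S4]{p3} treats separately on a lattice of span two.

\paragraph{Check: the uniform null} Let $a=b=1/n$. For $n\ge4$ no edge is heavy and
$\sigma^2=2N/n$. Theorem~\ref{thm:main} then shows that the expansion of \cite[Theorem~5.5]{p1} is
an expansion in $n/N$, uniformly in $n$, and \eqref{eq:main-exp} gives
$|R|\le680\,Ne^{-\pi N/n}$. For $n=3$ both edges are heavy, with $\rho=1$ and
$\eta=\gamma^2=\frac13$. The leading parity contribution to $\E|\tilde D|$ is
$-(-3)^{-N}/(4\sqrt{\pi N})$. This agrees with the contribution of the singularity $z=-1$ to the
exact formula $\E|\tilde D|=N3^{-N}[z^N]\sqrt{(1+z)/(1-3z)}$ of \cite[Proposition~4.3]{p1}.

\paragraph{A concrete heavy edge} Take $(a,b)=(0.3,0.6)$ and $N=4$, so that $\sigma=1.8$, $m=1$
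and $h=0.2$. Formula \eqref{eq:collapse} gives $\E|\tilde D|=1.48608$, which is about $1.0347$
times the leading term. Here $A_1\approx0.0596$, $A_1^*\approx-0.1270$ and $\chi\approx-0.4050$.
The first correction yields the factor $1.0184$ without the parity term and $1.0343$ with it.

% =====================================================================
\section{Detailed proof of the per-edge expansion}
\label{sec:proof}

By Corollary~\ref{cor:contour} we may integrate along any path from $0$ to the line $\im t=\pi$.
We choose paths on which $v^N$ is a constant multiple of a Gaussian. Steps~1--3 construct them and
prove parts (i) and (ii) of Lemma~\ref{lem:edge}. Steps~4 and~5 prove part (iii).

\paragraph{Notation for this section} Let $\Sigma=\{t:|\im t|<\pi\}$. Let $T$ be the inverse, near
$0$, of the map $t\mapsto t\,Q(t)^{1/2}$. It has real Taylor coefficients and satisfies
\begin{equation}\label{eq:T}
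	v(T(\zeta))=e^{s^2\zeta^2/2},\qquad T(0)=0,\qquad T'(0)>0.
\end{equation}
On a heavy edge, $T_*$ is defined in the same way from $Q_*$ and satisfies \eqref{eq:T} with
$v_*$ in place of $v$.

\subsection{Step 1: the boundary of the strip}

The constant $\pi/2$ comes from the second part of the following lemma.

\begin{lemma}[Behavior in the strip]\label{lem:strip}
The following statements hold for $v$ and, on a heavy edge, for $v_*$.
\begin{enumerate}
\item The only critical point of $v$ in $\Sigma$ is $0$, and $v\ge1$ on $\mathbb R$. Also
$|v(t)|\to\infty$ as $|\re t|\to\infty$, uniformly in $\im t$.
\item If $|\im t|=\pi$ and $v(t)=e^K$ with $K\in\mathbb C$, then $|K|\ge\pi s^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two claims follow from \eqref{eq:v-prime} and \eqref{eq:vstar-prime}. Each function
is a finite sum of exponentials with distinct real exponents. Since $s>0$, the largest exponent
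that occurs is positive and the smallest is negative. This gives the growth.

(ii) By conjugation we may take $t=x+i\pi$. Then
\begin{equation}\label{eq:boundary}
	v(t)=e^{-i\pi\mu}e^{-\mu x}\,(w-\tau\cosh x-\mu\sinh x),
\end{equation}
while $v_*(t)$ is $e^{-i\pi\mu}$ times a negative number. When the real factor is negative,
\eqref{eq:s-bounds} gives $|\im K|\ge\pi(1-|\mu|)\ge\pi s^2/2$.

It remains to treat $v$ when the bracket in \eqref{eq:boundary} is positive. Then
$|\im K|\ge\pi|\mu|$, which suffices if $|\mu|\ge\tau/2$. Otherwise put
$r=\sqrt{\tau^2-4\mu^2}\le\tau$. Using $\log y\le y-1$ and $|x|\le|\sinh x|$, we obtain
\[
	-\re K\ge\tau+\tau\cosh x+\mu(\sinh x+x)
	\ge\tau+\tau\cosh x-2|\mu\sinh x|\ge\tau+r\ge2r.
\]
Consequently
\[
	|K|^2\ge4r^2+\frac{\pi^2}4(\tau^2-r^2)\ge\frac{\pi^2\tau^2}4\ge\frac{\pi^2s^4}4 .\qedhere
\]
\end{proof}

\subsection{Step 2: continuation of the inverse function}

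\begin{lemma}[The disc and the descent paths]\label{lem:paths}
\leavevmode
\begin{enumerate}
\item The functions $T$ and $T_*$ are holomorphic in $|\zeta|<\sqrt\pi$, with values in $\Sigma$.
\item One has $Y\ge\sqrt\pi$. Both functions continue analytically along $\zeta=iy$, $0<y<Y$, with
imaginary part in $(0,\pi)$, and have finite limits as $y\uparrow Y$.
\item Let $t_0=\lim_{y\uparrow Y}T(iy)$. If $Y=\infty$, then $v(t_0)=0$. If the edge is not heavy,
then $\im t_0=\pi$. If it is heavy, the path $t_*+\overline{T_*(iy)}$ also ends at $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument is written for $T$ and $v$, and applies equally to $T_*$ and $v_*$. Suppose that $T$
has been continued along a segment $[0,\zeta_0)$ with values in $\Sigma$. By \eqref{eq:T} and
Lemma~\ref{lem:strip}(i), it is bounded there. Its cluster set at $\zeta_0$ is connected and lies
in the discrete set $v^{-1}(e^{s^2\zeta_0^2/2})$. So $T$ has a limit $t_1\in\overline\Sigma$.
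Suppose further that
\begin{equation}\label{eq:continue}
	t_1\in\Sigma\qquad\text{and}\qquad e^{s^2\zeta_0^2/2}\ne1 .
\end{equation}
Then $t_1\ne0$, so $v'(t_1)\ne0$. The local inverse of $v$ at $t_1$ continues $T$ through
$\zeta_0$, still with values in $\Sigma$.

If $0<|\zeta_0|<\sqrt\pi$, then \eqref{eq:continue} holds by Lemma~\ref{lem:strip}(ii) and
$s\le1$. Thus $T$ continues along every radius of the disc, which proves (i).

Next let $[0,iY')$ be the maximal segment of the imaginary axis along which $T$ continues with
values in $\Sigma$. By (i), $Y'\ge\sqrt\pi$. For $0<y<Y'$ we have $v(T(iy))<1$, so $T(iy)$ is not
real. As $T'(0)>0$, its imaginary part is positive. The cluster-set argument works also for
$Y'=\infty$. It gives a limit $t_0$ with $v(t_0)=e^{-s^2Y'^2/2}$, read as $0$ if $Y'=\infty$.

If $Y'<\infty$, then \eqref{eq:continue} must fail, so $\im t_0=\pi$ and $v(t_0)>0$. Since
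$|\mu|<1$, the function $v_*$ takes no positive value on this line. By \eqref{eq:boundary}, $v$
takes one only if $\mu=0$ and $w>\tau$, that is, $a=b<\frac14$. Conversely, in that case
$v(i\theta)=w+\tau\cos\theta$, so the path is the segment from $0$ to $i\pi$ and ends at the value
$1-2\tau$. Hence $Y'=Y$ in all cases. This proves (ii), and also (iii) when $Y<\infty$.

Let $Y=\infty$. Then $v(t_0)=0$, so $e^{t_0}$ is a nonzero root of $bz^2+wz+a$. If the edge is not
heavy, all such roots are negative, and $\im t_0=\pi$. If it is heavy, the roots form a non-real
conjugate pair, so $v$ has exactly one zero with $0\le\im t\le\pi$. The path
$t_*+\overline{T_*(iy)}$ stays in this strip, and by \eqref{eq:shift} it ends at a zero of $v$.
That zero is $t_0$.
\end{proof}

\subsection{Step 3: the exact formula and the coefficients}

For $0<y<Y$ define
\begin{equation}\label{eq:Phi}
	\Phi(y)=-y\im g(T(iy)),\qquad \Phi_*(y)=-y\im g_*(T_*(iy)),
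\end{equation}
and put $\Phi(y)=0$ for $y\ge Y$. These functions are real-analytic on $(0,Y)$. We first check that
they are the functions of Lemma~\ref{lem:edge}(i).

The only pole of $g$ in $\Sigma$ is $0$, and $g_*$ has none. By \eqref{eq:T}, $T$ vanishes in the
disc $|\zeta|<\sqrt\pi$ only at $0$. Hence
\[
	F(\zeta)=\zeta\,g(T(\zeta))=\sum_{r\ge0}f_r\zeta^r,\qquad F_*(\zeta)=\zeta\,g_*(T_*(\zeta))
\]
are holomorphic in this disc, with real coefficients, $F(0)=1$ and $F_*(0)=0$. For $y<\sqrt\pi$ we
have $\Phi(y)=\re F(iy)=\sum_k(-1)^kf_{2k}y^{2k}$. Integration by parts and the substitution
$\zeta=tQ(t)^{1/2}$ give, for $k\ge1$,
\[
	f_{2k}=\Res_{\zeta=0}\frac{g(T(\zeta))}{\zeta^{2k}}
	=\frac1{2k-1}\Res_{t=0}\frac{g'(t)\,Q(t)^{1/2-k}}{t^{2k-1}}
	=\frac{(-1)^kA_k}{(2k-1)!!}.
\]
The same computation applies to $F_*$. This proves Lemma~\ref{lem:edge}(i).

On the path $T(iy)$ we have $v^N=e^{-\sigma^2y^2/2}$. Therefore
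\[
	\frac d{dy}\im W(T(iy))=-\sigma^2y\,e^{-\sigma^2y^2/2}\im g(T(iy))
	=\sigma^2e^{-\sigma^2y^2/2}\,\Phi(y),
\]
and so
\begin{equation}\label{eq:first-path}
	\im W(t_0)=\sigma^2\int_0^Ye^{-\sigma^2y^2/2}\,\Phi(y)\,dy.
\end{equation}
If the edge is not heavy, then $\im t_0=\pi$, and Corollary~\ref{cor:contour} gives
\eqref{eq:exact}.

If it is heavy, \eqref{eq:shift} and $(-e^{-i\pi\mu})^Ne^{i\pi h}=(-1)^{N+m}$ give
\[
	W'(t_*+t)=\chi\,g_*(t)\,(v_*^N)'(t).
\]
Integrate this along $t=\overline{T_*(iy)}$. Conjugation changes the sign of $\im g_*$, so
\[
	\im W(t_0)-\im W(t_*)=-\chi\sigma^2\int_0^\infty e^{-\sigma^2y^2/2}\,\Phi_*(y)\,dy.
\]
Subtract this from \eqref{eq:first-path} and apply Corollary~\ref{cor:contour} at $t_*$. This
proves Lemma~\ref{lem:edge}(ii).

\subsection{Step 4: bounds independent of the edge law}

The functions $F$ and $F_*$ contain no derivative of $T$ or $T_*$. To bound them it is therefore
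enough to keep away from the pole of $g$. Below, $\Log$ is the principal logarithm.

\begin{lemma}[Distance from the pole]\label{lem:pole}
If $t\in\overline\Sigma$ and $v(t)\notin\{0,1\}$, then
\[
	|g(t)|\le1+\max\bigl\{2,\;s\,|\Log v(t)|^{-1/2}\bigr\}.
\]
\end{lemma}

\begin{proof}
As $0\le h<1$, we have $|g(t)|\le1/|e^{\pm t}-1|$, with the sign chosen so that $\re(\pm t)\le0$.
On $\overline\Sigma$ one has $|e^t-1|\ge1-e^{-|t|}$. Indeed, if $\delta=|e^t-1|<1$, then
$t=\Log e^t$, and the logarithmic series gives $|t|\le-\log(1-\delta)$. Hence
$|g(t)|\le1+1/|t|$, which settles the case $|t|\ge\frac12$.

If $|t|<\frac12$, then $|t(\xi-\mu)|\le1$. Since $|e^x-1-x|\le\frac34|x|^2$ for $|x|\le1$, we get
$|v(t)-1|\le\frac34s^2|t|^2<\frac14$. Thus $|\Log v(t)|\le\frac43|v(t)-1|\le s^2|t|^2$, which is
the required bound on $1/|t|$.
\end{proof}

Let $\zeta\ne0$ lie in the disc $|\zeta|<\sqrt\pi$ or on the segment $(0,iY)$. Then
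$\Log v(T(\zeta))=s^2\zeta^2/2$, and the lemma gives
\begin{equation}\label{eq:F-bound}
	|F(\zeta)|\le|\zeta|+\max\{2|\zeta|,\sqrt2\}.
\end{equation}
For $F_*$, let $t$ be one of the points $t_*+T_*(\zeta)$ and $t_*+\overline{T_*(\zeta)}$ that lies
in $\overline\Sigma$. By \eqref{eq:shift}, $|g_*(T_*(\zeta))|=|g(t)|$, and $v(t)$ has argument
$\pi(1-\mu)\pm\frac12s^2\im(\zeta^2)$ modulo $2\pi$. By \eqref{eq:s-bounds},
\[
	|\Log v(t)|\ge\pi(1-|\mu|)-\tfrac12s^2|\im(\zeta^2)|
	\ge\tfrac12s^2\bigl(\pi-|\im(\zeta^2)|\bigr)>0.
\]
The lemma now gives
\begin{equation}\label{eq:Fstar-bound}
	|F_*(\zeta)|\le|\zeta|\Bigl(1+\max\Bigl\{2,\sqrt{\frac2{\pi-|\im(\zeta^2)|}}\Bigr\}\Bigr).
\end{equation}

Define $H$ in the unit disc by $H(\zeta^2/\pi)=\frac12(F(\zeta)+F(-\zeta))$, so that
$\Phi(y)=H(-y^2/\pi)$ for $y<\sqrt\pi$. Define $H_*$ likewise. From \eqref{eq:F-bound} and
\eqref{eq:Fstar-bound} we obtain, with or without stars,
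\begin{equation}\label{eq:H-bound}
	|H(z)|\le\sqrt\pi\Bigl(3+\frac{|\im z|}{\sqrt{1-|z|}}\Bigr)\quad(|z|<1),\qquad
	|\Phi(y)|\le3y\quad(y\ge1).
\end{equation}
To see the first bound for $H_*$, put $z=\zeta^2/\pi$. If $|\im z|\le\frac45$, the square root in
\eqref{eq:Fstar-bound} is less than $2$. Otherwise $|\im z|>\sqrt{2/\pi}$, and that root is at most
$|\im z|/\sqrt{1-|z|}$.

\subsection{Step 5: the remainder}

This step uses only \eqref{eq:H-bound}, so it covers both series. Let $P_M$ be the Taylor
polynomial of $H$ of degree $M-1$. We claim that
\begin{equation}\label{eq:taylor}
	\bigl|\Phi(y)-P_M(-y^2/\pi)\bigr|\le23\sqrt{\pi M}\,(y^2/\pi)^M\qquad\text{for all }y>0.
\end{equation}
Put $x=-y^2/\pi$. Choose $r>0$ with $r^2$ equal to $1-\frac1{M+1}$ or to $1-\frac1{3(M+1)}$,
whichever is farther from $x^2$. Since $M+1\le2M$,
\[
	|r^2-x^2|\ge\frac1{6M},\qquad 1-r\ge\frac1{12M},\qquad r^{-M}\le\sqrt e,\qquad r^2\ge\frac12 .
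\]
By the residue theorem,
\[
	I:=\frac{x^M}{2\pi i}\oint_{|z|=r}\frac{H(z)\,dz}{z^M(z-x)}=
	\begin{cases}H(x)-P_M(x),&|x|<r,\\-P_M(x),&|x|>r.\end{cases}
\]
On the circle $|z-x|\ge|\im z|$, and the mean of $|z-x|^{-2}$ is $|r^2-x^2|^{-1}$. By
\eqref{eq:H-bound} and the Cauchy--Schwarz inequality,
\[
	|I|\le\sqrt{\pi e}\,\bigl(3\sqrt{6M}+\sqrt{12M}\bigr)\,|x|^M.
\]
If $|x|<r$, the left side of \eqref{eq:taylor} equals $|I|$. If $|x|>r$, it is at most
$|I|+|\Phi(y)|$. In that case $y>1$, and
\[
	|\Phi(y)|\le3\sqrt\pi\,|x|^{1/2}\le3\sqrt\pi\,r^{1/2-M}|x|^M\le3\sqrt{\pi e}\,|x|^M.
\]
Since $\sqrt e\,(3\sqrt6+\sqrt{12}+3)<23$, the claim follows.

Finally, integrate \eqref{eq:taylor} against the density $\sqrt{2/\pi}\,\sigma e^{-\sigma^2y^2/2}$
on $(0,\infty)$, whose moment of order $2k$ is $(2k-1)!!\,\sigma^{-2k}$. The function $\Phi$ gives
$\mathcal A$, and the polynomial gives $\sum_{k<M}A_k\sigma^{-2k}$. Wallis's inequality
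$\sqrt{\pi M}\,(2M-1)!!\le2^MM!$ turns the right side into that of \eqref{eq:edge-rem}. The proof of
Lemma~\ref{lem:edge} is complete.\qed

\subsection{Divergence and the best constant}
\label{ssec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Suppose that the upper limit is zero. Then $\Phi$ agrees on $[0,Y)$ with an entire function of
$u=y^2/2$. Since $\Phi(0)=1$, the function
\[
	G(u)=\frac{\Phi(y)^2}{y^2}=\bigl(\im g(T(iy))\bigr)^2
\]
extends meromorphically to $\mathbb C$ with exactly one pole. We show that $G$ is periodic, which is
a contradiction.

If $Y=\infty$, then $t_0$ is a zero of $v$ of order at most two, and $g$ is holomorphic at $t_0$.
For large $y$, the function $T(iy)$ is therefore a convergent power series in the real variable
$v(T(iy))^{1/2}=e^{-s^2u/2}$. So are $g(T(iy))$, its imaginary part, and $G$. By the identity
theorem, $G$ has period $4\pi i/s^2$.

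If $Y<\infty$, then $h=0$ and $T(iy)=i\theta$, where $w+\tau\cos\theta=e^{-s^2u}$. Hence
\begin{equation}\label{eq:symmetric}
	G(u)=\frac14\cot^2\frac\theta2=\frac{e^{-s^2u}-1+2\tau}{4\,(1-e^{-s^2u})},
\end{equation}
which is again periodic.

(ii) Let $w\to0$ with $\mu$, $M$ and $N$ fixed. All quantities involved are continuous, so the
inequality also holds for $w=0$. Take $b=1/q$ and $a=1-b$, where $q\ge2$ is an integer, and let $N$
run through the multiples of $q$. Then $h=0$, $\chi=1$ and $s^2=4ab$, and \eqref{eq:collapse} reads
\[
	\E|\tilde D|=\sigma^2\binom N{Nb}a^{Na}b^{Nb}.
\]
Put $e_k=(A_k+A_k^*)s^{-2k}$. Stirling's series~\cite[\S5.11]{dlmf} and the uniqueness of
asymptotic expansions give the formal identity
\[
	\log\sum_{k\ge0}e_kx^k=\sum_{k\ge1}l_kx^k,\qquad
	l_k=\frac{B_{k+1}(0)}{k(k+1)}\,(1-a^{-k}-b^{-k}).
\]
Multiplying the assumed inequality by $N^M$ and letting $N\to\infty$ shows that
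$|e_M|\le CM!\,(cs^2)^{-M}$. Now expand the logarithm. There are $\binom{k-1}{i-1}$ compositions
of $k$ into $i$ positive parts, and each satisfies $k_1!\cdots k_i!\le(k-i+1)!$. Therefore
\[
	|l_k|\le(cs^2)^{-k}\sum_{i=1}^k\frac{C^i}i\binom{k-1}{i-1}(k-i+1)!\le e^C\,k!\,(cs^2)^{-k}.
\]
For odd $k$, Euler's formula gives $|B_{k+1}(0)|\ge2(k+1)!\,(2\pi)^{-k-1}$, so
$|l_k|\ge\pi^{-1}(k-1)!\,(2\pi b)^{-k}$. Letting $k\to\infty$ yields $cs^2\le2\pi b$, that is,
$c\le\pi/(2a)$. It remains to let $q\to\infty$.
\end{proof}

% =====================================================================
\section{Sparse edges and a uniform relative error}
\label{sec:sparse}

A series in $\sigma^{-2}$ is of little use on an edge whose variance stays bounded as $N$ grows.
On such an edge the increment is nearly constant, and we expand around a compound Poisson law
instead. The device is the classical Poisson--Charlier expansion~\cite{uspensky,shorgin,zh}, and
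the coefficient estimate used below is due to Shorgin~\cite{shorgin}. Poissonization was applied to
discrete total variation, at fixed $N$, in~\cite{sparse}. What we need is an error bound relative to
$\E|\tilde D|$ that is uniform in $N$.

\subsection{A convergent expansion}

Let $\xi_0$ be a most probable value of $\xi$, and put
\[
	\vartheta=\xi-\xi_0,\qquad \varepsilon=\Pr(\vartheta\ne0)=1-\max\{a,b,w\}\le\tfrac23 .
\]
The Cauchy--Schwarz inequality gives $(\E\vartheta)^2\le\varepsilon\E\vartheta^2$. Hence
$s^2\ge\frac13\E\vartheta^2$, and
\begin{equation}\label{eq:eps}
	\varepsilon\le\E\vartheta^2\le3s^2 .
\end{equation}
Let $U$ be the sum of a Poisson number, with mean $N$, of independent copies of $\vartheta$. Put
$f(x)=|x-N\E\vartheta|$, and let $\nabla$ be the operator $\nabla f(x)=\E f(x+\vartheta)-f(x)$.
Define
\[
	\ell_k=[x^k]\,(1+x)^Ne^{-Nx},\qquad L_k=\ell_k\,\E(\nabla^kf)(U).
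\]
Thus $L_0=\E|U-\E U|$ and $L_1=0$. For $k\ge2$ the function $\nabla^kf$ has finite support in $\Z$,
so $L_k$ is a finite combination of point masses of $U$.

\begin{theorem}[Poisson--Charlier expansion of an edge]\label{thm:sparse}
For every edge law and all $M,N\ge1$,
\[
	\Bigl|\E|\tilde D|-\sum_{k=0}^{M-1}L_k\Bigr|\le180\,\varepsilon^{M/2}\,\E|\tilde D|.
\]
\end{theorem}

\begin{proof}
For a function $P(z)=\sum_{x\in\Z}P_xz^x$ holomorphic in $\mathbb C\setminus\{0\}$, put
$\Lambda(P)=\sum_xf(x)P_x$. By Cauchy's estimates, $\Lambda$ is continuous under locally uniform
convergence. Let $\varphi(z)=\E z^\vartheta-1$. Applying $\Lambda$ to
\[
	(1+\varphi)^N=\sum_{k\ge0}\ell_k\,\varphi^ke^{N\varphi}
\]
gives $\E|\tilde D|=\sum_kL_k$. We bound $L_k$ for $k\ge2$.

The function $P=\ell_k\varphi^ke^{N\varphi}$ vanishes at least to second order at $1$. So
$P=(z-2+z^{-1})\tilde P$, with $\tilde P$ holomorphic in $\mathbb C\setminus\{0\}$. The second
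differences of $f$ on $\Z$ are nonnegative and sum to $2$. Summation by parts therefore gives
\begin{equation}\label{eq:Lk}
	|L_k|\le2\max_x|\tilde P_x|
	\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|P(e^{i\theta})|}{1-\cos\theta}\,d\theta .
\end{equation}
Since $|(1+x)e^{-x}|\le e^{|x|^2/2}$, Cauchy's estimate on the circle $|x|^2=k/N$ gives
$|\ell_k|\le(eN/k)^{k/2}$. Put
$q=-N\re\varphi(e^{i\theta})=N\E(1-\cos\vartheta\theta)$. By Cauchy--Schwarz and \eqref{eq:eps},
\[
	|\varphi(e^{i\theta})|^2\le\varepsilon\E|e^{i\vartheta\theta}-1|^2=\frac{2\varepsilon q}N,
	\qquad q\le N(1-\cos\theta)\E\vartheta^2\le3\sigma^2(1-\cos\theta).
\]
Write $y=2q/k\le q$ and $\lambda=3e\sigma^2$. As $ye^{1-y}\le\min\{1,ey\}$, we obtain
\[
	|P(e^{i\theta})|\le\varepsilon^{k/2}(ye^{1-y})^{k/2}\le\varepsilon^{k/2}\min\{1,eq\}
	\le\varepsilon^{k/2}\,\frac{2\lambda(1-\cos\theta)}{1+\lambda(1-\cos\theta)}.
\]
Insert this in \eqref{eq:Lk} and use \eqref{eq:size}:
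\[
	|L_k|\le\varepsilon^{k/2}\frac{2\lambda}{\sqrt{1+2\lambda}}
	\le\varepsilon^{k/2}\frac{12e\,\sigma^2}{\sqrt{4+3\sigma^2}}
	\le12e\,\varepsilon^{k/2}\,\E|\tilde D|.
\]
Summing over $k\ge M$ completes the proof, since $L_1=0$ and $12e/(1-\sqrt{2/3})<180$.
\end{proof}

\paragraph{Boundary regimes} The case $M=2$ gives $L_0=\E|\tilde D|\,(1+O(s^2))$ with an absolute
constant. If $a$ and $b$ are small, $U$ is the difference of independent Poisson variables with
means $Nb$ and $Na$. This proves, with a rate, the Skellam regime described heuristically
in~\cite[\S4]{p3}. The variance is also small when one of the two bins carries almost all the mass.
If $b$ is close to $1$, then $-U=\Pi_1+2\Pi_2$, with independent Poisson variables of means $Nw$
and $Na$. This is a Hermite distribution~\cite{kemp}. The case of $a$ close to $1$ is symmetric.

\subsection{Combining the two expansions}

For $M\ge1$ put
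\[
	E_{j,M}=\begin{cases}
	\displaystyle\sqrt{\frac2\pi}\,\sigma_j\sum_{k=0}^{M-1}
	\frac{A_{k,j}+\chi_jA_{k,j}^*}{\sigma_j^{2k}},& s_j^2\ge N^{-2/3},\\[3ex]
	\displaystyle\sum_{k=0}^{M-1}L_{k,j},& s_j^2<N^{-2/3}.
	\end{cases}
\]

\begin{corollary}[Uniform relative error]\label{cor:uniform}
For all $n\ge2$, $N\ge1$, $M\ge1$ and every probability vector $\mathbf p$,
\[
	\Bigl|\E(d_{\mathbf p})-\sum_jE_{j,M}\Bigr|\le312\,M!\,N^{-M/3}\,\E(d_{\mathbf p}).
\]
\end{corollary}

\begin{proof}
On an edge of the first kind $\sigma^2\ge N^{1/3}\ge1$, and \eqref{eq:size} gives
$\sigma\le\sqrt7\,\E|\tilde D|$. By Lemma~\ref{lem:edge}, the relative error on the edge is at most
$37\sqrt7\,M!\,N^{-M/3}$. On an edge of the second kind, \eqref{eq:eps} gives
$\varepsilon\le3N^{-2/3}$. By Theorem~\ref{thm:sparse}, the relative error is at most
$180\cdot3^{M/2}N^{-M/3}\le180\sqrt3\,M!\,N^{-M/3}$. Both constants are less than $312$, and the
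edge expectations add up to $\E(d_{\mathbf p})$.
\end{proof}

% =====================================================================
\section{Conclusion}

The three-term formula of~\cite{p3} is the beginning of a series in the reciprocal edge variance.
Once a parity series is added on the heavy edges, the expansion holds to all orders for every $n$,
$N$ and $\mathbf p$. Its remainder has absolute constants and the optimal factorial rate
(Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}). The main series diverges, but the
expansion is exponentially accurate after suitable truncation and exact after Borel summation.
Together with the convergent expansion for sparse edges, it determines $\E(d_{\mathbf p})$ to any
relative order in $1/N$, uniformly over the closed simplices of all dimensions
(Corollary~\ref{cor:uniform}). We have not considered the corresponding questions for a sampling
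law different from the reference law, or for the variance.

% =====================================================================
\begin{thebibliography}{99}\small

\bibitem{p1} N.~Bani\'c and N.~Elezovi\'c, Discrete total variation under the multinomial, Part~1:
expectation under the uniform null, arXiv:2610.13366 (2026).

\bibitem{p3} N.~Bani\'c and N.~Elezovi\'c, Discrete total variation under the multinomial, Part~3:
expectation under a general distribution, arXiv:2610.41255 (2026).

\bibitem{bh} M.~V.~Berry and C.~J.~Howls, Hyperasymptotics for integrals with saddles,
\emph{Proc. Roy. Soc. London Ser.~A} \textbf{434} (1991), 657--675.

\bibitem{br} R.~N.~Bhattacharya and R.~Ranga Rao, \emph{Normal Approximation and Asymptotic
Expansions}, Wiley, New York, 1976.

\bibitem{boyd} W.~G.~C.~Boyd, Error bounds for the method of steepest descents,
\emph{Proc. Roy. Soc. London Ser.~A} \textbf{440} (1993), 493--518.

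\bibitem{dz} P.~Diaconis and S.~Zabell, Closed form summation for classical distributions:
variations on a theme of De~Moivre, \emph{Statist. Sci.} \textbf{6} (1991), 284--302.

\bibitem{mad} N.~Elezovi\'c, Local binomial expansions with an Appell shift, and the mean absolute
deviation of the binomial distribution, arXiv:2607.18494 (2026).

\bibitem{family} N.~Elezovi\'c, The mean absolute deviation of the classical discrete
distributions: collapse identities, complete asymptotic expansions, and enveloping series,
arXiv:2608.06232 (2026).

\bibitem{sparse} N.~Elezovi\'c, Exact moments of discrete total variation in sparse multinomial
histograms, arXiv:2612.39104 (2026).

\bibitem{gx} L.~Goldstein and A.~Xia, Zero biasing and a discrete central limit theorem,
\emph{Ann. Probab.} \textbf{34} (2006), 1782--1806.

\bibitem{kemp} C.~D.~Kemp and A.~W.~Kemp, Some properties of the `Hermite' distribution,
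\emph{Biometrika} \textbf{52} (1965), 381--394.

\bibitem{dlmf} F.~W.~J.~Olver et al.\ (eds.), \emph{NIST Handbook of Mathematical Functions},
Cambridge University Press, 2010.

\bibitem{shorgin} S.~Ya.~Shorgin, Approximation of a generalized binomial distribution,
\emph{Theory Probab. Appl.} \textbf{22} (1977), 846--850.

\bibitem{uspensky} J.~V.~Uspensky, On Ch.~Jordan's series for probability,
\emph{Ann. of Math.} \textbf{32} (1931), 306--312.

\bibitem{zh} V.~Zacharovas and H.-K.~Hwang, A Charlier--Parseval approach to Poisson approximation
and its applications, arXiv:0810.4756 (2008).

\end{thebibliography}

\end{document}
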